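\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\title{Hamiltonian Paths for Zadeh's Rule on the Klee--Minty Cube with Redundant Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zadeh's least entered rule was designed to avoid the path through all vertices of the Klee--Minty cube. We show that it follows exactly this path, in every dimension $d\ge3$, once the inequalities of the cube are rescaled and fewer than $14d$ redundant ones are added. Ties for the entering variable go to the largest reduced cost, and ties in the ratio test are resolved by a fixed perturbation. The perturbed programs are nondegenerate. For every $0<\varepsilon<1$ they give simple $d$-polytopes with $O(d/\varepsilon)$ facets and more than $2^d$ vertices, of which the rule visits all but an $\varepsilon$ fraction. We also give a degenerate description of a Klee--Minty cube on which the least-recently entered rule, with suitable fixed tie breaking, visits every vertex. Whether Zadeh's rule has Hamiltonian paths in all dimensions when only the $2d$ variables of the cube are present remains open.
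\end{abstract}

\section{Introduction}

The worst case analysis of the simplex method begins with Klee and Minty \cite{KM}, who found a deformed cube on which Dantzig's pivot rule visits every vertex. We write their cube $C_d$ as
\begin{equation}\label{eq:km}
0\le x_1\le 1,\qquad x_{j-1}\le x_j\le 2^j-1-x_{j-1}\quad(j=2,\dots,d),
\end{equation}
and we maximize $x_d$. Similar examples are known for many other rules; see Amenta and Ziegler \cite{AZ}. The Klee--Minty path uses the variables very unequally. To prevent this, Zadeh \cite{Za} proposed in 1980 to select the improving variable that has entered the basis least often.

This rule resisted analysis for thirty years. Friedmann \cite{Fr} proved a subexponential lower bound for it, and Disser, Friedmann and Hopp \cite{DFH} an exponential one. Both proofs pass through Markov decision processes and use tie breaking tailored to the construction. Avis and Friedmann \cite{AF} gave an exponential bound for Cunningham's history based rule. On acyclic unique sink orientations (AUSOs) of the $d$-cube, which need not come from linear programs, Thomas \cite{Th} obtained paths of length about $2^{d/6}$ for Zadeh's rule with a fixed tie breaking list.

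These results give long paths, but not paths through all vertices. The stronger property was studied by Aoshima, Avis, Deering, Matsumoto and Moriyama \cite{AADMM}. They found Hamiltonian paths for Zadeh's rule on AUSOs up to dimension $9$. They asked for a general construction, and whether such paths can occur on actual polytopes. They also proved that the least-recently entered rule has no Hamiltonian path on an AUSO of dimension at least $5$.

In their model there is one variable for each facet of the cube. A history based rule, however, depends on the inequalities that describe a polytope, and here we allow the description to vary. We prove the following for every $d\ge3$.

\begin{itemize}
\item After rescaling \eqref{eq:km} and adding $14d-20$ redundant inequalities, Zadeh's rule visits all $2^d$ vertices of $C_d$ (Theorem \ref{thm:cube}). Entering ties are broken by Dantzig's rule and leaving ties by a fixed perturbation. The run contains degenerate pivots, but repeats no basis.
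\item Without redundancy or degeneracy, the same rule can visit all but an $\varepsilon$ fraction of the vertices of a simple $d$-polytope with $O(d/\varepsilon)$ facets and more than $2^d$ vertices (Theorem \ref{thm:simple}). This polytope is not a cube.
\item The least-recently entered rule, with a fixed tie breaking list and a fixed perturbation, visits all vertices of a $(d-1)$-dimensional Klee--Minty cube described by $5d-4$ inequalities in $\mathbb R^d$ (Theorem \ref{thm:lre}).
\end{itemize}

In particular, we obtain a short geometric proof that Zadeh's rule is exponential on linear programs under a standard tie breaking rule. We do not settle the question of \cite{AADMM} in its original form, with exactly $2d$ variables.

Our polytopes are modified deformed products in the sense of \cite{AZ}. Inserting harmless pivots to balance the counts is an idea already present in \cite{Fr,DFH,Th}. Redundant inequalities were added to the Klee--Minty cube by Deza, Nematollahi, Peyghami and Terlaky \cite{DNPT}, who used exponentially many to bend the central path towards every vertex.

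Section \ref{sec:rules} fixes the rules and the treatment of degeneracy. Section \ref{sec:zadeh} gives the construction for Zadeh's rule, and Section \ref{sec:lre} adapts it to the least-recently entered rule.

\section{History based pivot rules}\label{sec:rules}

We write each inequality of a linear program in $\mathbb R^d$ as $v(x)\ge0$ with $v$ affine, and call the slack $v$ a \emph{variable}. The coordinates $x_j$ are free and stay in the basis. A basis is specified by $d$ nonbasic variables with independent linear parts. The \emph{reduced cost} of a nonbasic variable is the gain in the objective per unit increase of that variable, with the other nonbasic variables held at zero. The variable is \emph{improving} if this number is positive.

\begin{itemize}
\item \emph{Zadeh's rule} \cite{Za}. Let $h(v)$, the \emph{count} of $v$, be the number of times $v$ has entered the basis so far. Select an improving variable of least count. We always break ties by the largest reduced cost; no further ties will occur.
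\item \emph{Least-recently entered rule} \cite{FT}. Select the improving variable whose last entry is the earliest. Variables that have never entered come first, in the order of a fixed list.
\end{itemize}

The history is empty at the start, and every pivot is recorded, whether or not it is degenerate. We resolve ties in the ratio test by perturbing the constant terms, in the manner of Charnes \cite{Ch}.

\begin{lem}\label{lem:limit}
Let $LP(\eta)$ be linear programs that differ only in the constant terms of their inequalities, which are affine in $\eta$. Suppose that, for all small $\eta>0$, the program is nondegenerate and one of the above rules generates the same sequence of bases. Then this sequence is a valid run of the rule on $LP(0)$, and it repeats no basis. Its basic solutions are the limits of those for $\eta>0$.
\end{lem}

\begin{proof}
Reduced costs and pivot elements do not depend on $\eta$, so the entering variables obey the rule at $\eta=0$ as well. Basic solutions are continuous in $\eta$, so all the bases remain feasible. Hence each leaving variable still attains the minimum ratio. No basis repeats, because the objective strictly increases when $\eta>0$.
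\end{proof}

\section{Hamiltonian paths for Zadeh's rule}\label{sec:zadeh}

On the Klee--Minty path, the square $C_2$ is traversed $2^{d-2}$ times. Two things keep Zadeh's rule off this path. First, a variable with a high index stays improving for many traversals without entering. We will make it enter once in every traversal. Second, a variable falls behind while it is basic for a long time. We will let it catch up before its long edge becomes improving again. Both effects are obtained by putting shallow creases into the facets.

\subsection{Preliminaries}

Write $p=(x_1,x_2)$. Let $B\subseteq C_2$ be a convex polygon with one inequality for each side. The corresponding variables are called \emph{walls}. The indices $j=3,\dots,d$ are called \emph{levels}. For each level let $L_j$ be a finite set of affine functions of $p$ that contains $0$, and let $\phi_j=\max_{f\in L_j}f$. Define the polytope $P\subseteq C_d$ by $p\in B$ and
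\begin{equation}\label{eq:levels}
\begin{aligned}
x_j-x_{j-1}-f(p)&\ge0 &&\text{(side $0$)},\\
2^j-1-x_j-x_{j-1}-f(p)&\ge0 &&\text{(side $1$)},
\end{aligned}
\end{equation}
for all levels $j$ and all $f\in L_j$. We maximize $x_d$, under three assumptions.

\begin{itemize}
\item[(A1)] Each $\phi_j$ is less than $1/2$ on $B$.
\item[(A2)] The points of $B$ at which some maximum $\phi_j$ is attained more than once form pairwise disjoint chords, called \emph{creases}, that avoid the corners of $B$. On each crease exactly one level has a tie, and exactly two of its functions attain the maximum.
\end{itemize}
A \emph{node} is a corner of $B$ or an end of a crease. A \emph{link} is a crease or a piece of the boundary between consecutive nodes. The symbol $\Delta$ denotes the change along a link.
\begin{itemize}
\item[(A3)] Along every link, $\Delta x_2\ne0$ and $\sum_j|\Delta\phi_j|\le\frac12|\Delta x_2|$.
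\end{itemize}

For $u=(u_3,\dots,u_d)\in\{0,1\}^{d-2}$ put $\sigma_j=(-1)^{u_j+\dots+u_d}$. Level $j$ is \emph{open} if $\sigma_j=1$ and \emph{closed} otherwise.

\begin{lem}\label{lem:structure}
The vertices of $P$ correspond to the pairs $(u,z)$ with $u\in\{0,1\}^{d-2}$ and $z$ a node. At $(u,z)$ exactly $d$ variables vanish: the walls through $z$ and, for each $j$, the variables on side $u_j$ whose functions attain $\phi_j(z)$. There are two kinds of pivot.
\begin{itemize}
\item[(i)] If only one variable of level $j$ vanishes, entering it changes $u_j$ and keeps $z$. Its reduced cost is $\sigma_j$. We call this a \emph{flip}.
\item[(ii)] Every other pivot keeps $u$ and moves $z$ along a link. Entering a wall moves along the link that leaves this wall. At an end of a crease, entering one of the two variables of the crease moves along the boundary, to the side where its function is no longer the maximum. Such a pivot is improving if and only if $\sigma_3\Delta x_2>0$. The objective then increases by between $\frac12|\Delta x_2|$ and $\frac32|\Delta x_2|$.
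\end{itemize}
\end{lem}

\begin{proof}
Given $p\in B$ and $0\le x_{j-1}\le2^{j-1}-1$, the inequalities of level $j$ confine $x_j$ to a subinterval of $[0,2^j-1]$ of length at least $1-2\phi_j(p)>0$. So the two sides of a level are never tight together, and either can be made tight whatever the earlier coordinates are.

Fix $u$, and let $y_j$ be the variable of level $j$ on side $u_j$ with $f=0$. Then
\[
x_j=u_j(2^j-1)+(-1)^{u_j}(x_{j-1}+y_j).
\]
Thus $(p,y_3,\dots,y_d)$ are affine coordinates, and
\begin{equation}\label{eq:obj}
x_d=\text{const}+\sigma_3x_2+\sum_{j=3}^d\sigma_jy_j .
\end{equation}
In these coordinates the inequalities on the sides $u_j$ read $y_j\ge f(p)$. Near any of its points, $P$ therefore agrees, for a suitable $u$, with
\[
\{(p,y): p\in B,\ y_j\ge\phi_j(p)\text{ for all }j\}.
\]
At a vertex we must have $y_j=\phi_j(p)$ for all $j$. The tight inequalities then determine $y$ from $p$. On $p$ they impose the equations of the walls through $p$ and of the crease through $p$, if there is one. By (A2) these determine $p$ exactly when it is a node, and then there are two of them. This gives the vertices and their $d$ vanishing variables.

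Releasing the only tight inequality of level $j$ keeps $p$ and the other $y_i$ fixed, and raises $y_j$ until the opposite side becomes tight. With \eqref{eq:obj} this gives (i). Any other pivot releases one of the two equations for $p$ and keeps $y=\phi(p)$. So $p$ moves as described, until it reaches the next node. The rest of (ii) follows from \eqref{eq:obj} and (A3).
\end{proof}

Number the vectors $u$ by
\[
\tau(u)=\sum_{j\text{ closed}}2^{j-3},
\]
which takes each value $0,\dots,2^{d-2}-1$ once. A flip at level $j$ reverses the signs $\sigma_3,\dots,\sigma_j$. Hence a flip at the lowest open level increases $\tau$ by one.

Our runs consist of \emph{passes} $\tau=0,1,\dots,2^{d-2}-1$. Pass $\tau$ keeps $u$ fixed and moves between the \emph{bottom} and the \emph{top} of $B$, the corners of least and greatest $x_2$. It goes upward if $\tau$ is even and downward if $\tau$ is odd. Every pass but the last is followed by a flip at the lowest open level. We call the variables on side $u_j$ \emph{current}. With $\lambda=2^{j-3}$, level $j$ then repeats the following pattern:
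\begin{equation}\label{eq:pattern}
\text{open for $\lambda$ passes, a flip at level $j$, closed for $\lambda$ passes.}
\end{equation}
The current side does not change when the level becomes open again.

\subsection{The linear program}

Fix an integer $k\ge4d$ and let $0<\eta\le1/(2k)$. For real $r\in[0,k]$ define
\[
w_r=(k-r)(x_2-x_1)+r(1-x_1)-\eta\,r(k-r).
\]
Let $z(i,y)$ be the point with $x_2-x_1=\eta\,iy/k$ and $1-x_1=\eta(k-i)(k-y)/k$. Substitution shows that at this point
\begin{equation}\label{eq:formula}
w_r=\eta\,(r-i)(r-y),\qquad x_2=1+\eta\,(i+y-k).
\end{equation}
The walls of $B$ are $w_0,w_1,\dots,w_k$ and
\[
a=x_1,\qquad a'=x_1+x_2-\eta,\qquad b=k(3-x_1-x_2).
\]
The four walls $a,w_0,w_k,b$ define $C_2$. The others cut off its corners $(0,0)$ and $(1,1)$. The corners of $B$ are, in cyclic order,
\[
(0,\eta),\ \ (\eta/2,\eta/2),\ \ z(0,1),\ z(1,2),\ \dots,\ z(k-1,k),\ \ (1,2),\ \ (0,3).
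\]
The bottom is $(\eta/2,\eta/2)$ and the top is $(0,3)$. We call the boundary path between them that passes through the points $z(i,i+1)$ the \emph{long route}. For $0<i<k$, the side $w_i=0$ consists of the points $z(i,y)$ with $|y-i|\le1$.

For level $j$ put $m=4(j-2)$ and
\[
g=\frac{\eta-w_m}{8k},\qquad e_r=-\frac{w_{m+r}}4\quad\Bigl(r=\pm\tfrac12,\pm\tfrac32\Bigr),
\]
\[
L_j=\{\,0,\ \ g,\ \ e_{-3/2},\ \ g+e_{-1/2},\ \ g+e_{1/2},\ \ e_{3/2}\,\}.
\]
Finally, multiply all inequalities \eqref{eq:levels} of level $j$ by $k+j$. We denote the resulting program by $Z(\eta)$.

By \eqref{eq:formula}, the part of $B$ where $w_{i+1/2}\le0$ is the triangle with vertices $z(i,i+\frac12)$, $z(i,i+1)$ and $z(i+1,i+\frac12)$. So the four sets $\{e_r\ge0\}$ are disjoint triangles at four consecutive corners. We call them \emph{ears}, and these corners their \emph{tips}. The set $\{g\ge0\}$, the \emph{cap} of level $j$, is cut off by the chord from $z(m-1,m-1)$ to $z(m+1,m+1)$.

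At the vertices of the two middle ears we have $w_m\le\eta/2$, so $g>0$ on these ears. At the vertices of the two outer ears we have $w_m\ge3\eta/2$, so $g<0$ on those. Consequently
\[
\phi_j=\max(g,0)+\sum_r\max(e_r,0)\quad\text{on }B .
\]
Level $j$ has five creases, namely the chords of its cap and of its four ears. Caps and ears of different levels are disjoint. This proves (A2).

Since $g\le\eta/(8k)$ and $e_r\le\eta/16$ on $B$, condition (A1) holds. Along any link, \eqref{eq:formula} shows that an ear contributes at most $|\Delta x_2|/8$ to $\sum_j|\Delta\phi_j|$ and a cap at most $|\Delta x_2|/(8k)$. At most one ear and one cap contribute, so (A3) holds as well.

We write $s_j$ and $t_j$ for the current variables of level $j$ with $f=0$ and $f=g$. The variables belonging to the other four functions are \emph{ear variables}.

Next we bound the reduced costs of improving pivots. For a flip the reduced cost is $1/(k+j)<1/k$. When $v$ enters along a link, it lies between $\frac12$ and $\frac32$ times the ratio $|\Delta x_2|/\Delta v$. It equals this ratio if all $\phi_j$ vanish on the link. Table \ref{tab:cost} lists the ratios, which are read off from \eqref{eq:formula} and the definitions. For the last two rows, note that along the walls met by their chords we have $|\Delta g|=|\Delta x_2|/(8k)$ and $|\Delta e_r|=|\Delta x_2|/8$. The bounds use $15\le k+j\le2k$.

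\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Entering variable & $|\Delta x_2|/\Delta v$ & Reduced cost\\ \hline
$a'$ at the bottom & $1/2$ & $1/2$\\
$w_0$ at the bottom & $1/(2k)$ & $1/(2k)$\\
$a$ at the top & $1$ & $1$\\
$b$ at the top & $1/k$ & $1/k$\\
$w_k$ or $b$ at $(1,2)$ & $1/k$ & $1/k$\\
a wall at $z(i,i+1)$ & $1$ & $\ge1/2$\\
a wall, along the chord of a cap & $1$ & $\le3/2$\\
a wall, along the chord of an ear & $2$ & $\ge1$\\
a level $j$ variable, into or out of its cap & $8k/(k+j)$ & $\ge2$\\
a level $j$ variable, into or out of its ear & $8/(k+j)$ & in $[2/k,1)$\\ \hline
\end{tabular}
\caption{Reduced costs of improving pivots along links.}\label{tab:cost}
\end{table}

\subsection{The path and its validity}

We start at the bottom with $u=0$. We say that pass $\tau$ is \emph{ready} if the run has reached its first vertex and the following conditions hold there.
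\begin{itemize}
\item[(R1)] $h(w_i)=\tau$ for $1\le i\le k$. Also $h(a')=h(w_0)\le\tau$ and $h(a)=h(b)\le\tau$, and every ear variable has count at most $\tau$.
\item[(R2)] For each level, $h(s_j)\le\tau$ and $h(t_j)\le\tau$, with equality in both if the level is open.
\end{itemize}
The \emph{deficit} of $s_j$ or $t_j$ at the start of pass $\tau$ is $\tau$ minus its count.

\begin{lem}\label{lem:pass}
If pass $\tau$ is ready, Zadeh's rule follows the long route to its other end, except that it may bypass some tips along the chords of their ears. It then flips the lowest open level, if there is one. Afterwards (R1) holds for $\tau+1$. Before the flip, the deficits $D$ of the current variables, now measured against $\tau+1$, have changed as follows:
\[
t_j:\ D\mapsto\max(D-2,0);\qquad
s_j:\ D\mapsto\begin{cases}0&D\le1,\\ 1&D=2,\\ D-2&D\ge3.\end{cases}
\]
\end{lem}

\begin{proof}
We follow the pass and check along the way that it visits no tip of an open level. Away from such tips, an improving flip enters $s_j$ or $t_j$ for an open level $j$. By (R2) that variable has count at least $\tau$, and its reduced cost is less than $1/k$. So every flip loses to an improving variable of count at most $\tau$ and reduced cost at least $1/k$.

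Lemma \ref{lem:structure}(ii) lists the other improving variables. There are five cases before the end of the pass.
\begin{enumerate}
\item \emph{The first corner.} The two walls are improving, and they have the same count, which is at most $\tau$. By Table \ref{tab:cost} the rule enters $a'$ at the bottom, or $a$ at the top. This starts the long route.
\item \emph{A later corner.} The only candidate is the wall along which the path arrived. It has not yet entered in this pass, so its count is at most $\tau$, and it enters.
\item \emph{The first end of the chord of an ear.} One candidate is the wall, which leads along the chord and has count $\tau$. The other leads to the tip; it is $s_j$ for an outer ear and $t_j$ for a middle ear. If this second candidate has count less than $\tau$, it enters, and the same wall then enters at the tip by case 2. Otherwise the wall enters at once, since its count is no larger and its reduced cost is larger. The second alternative always applies to an open level. This case never raises a count of $s_j$ or $t_j$ above $\tau$.
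\item \emph{The first end of the chord of a cap.} The candidates are the wall, with count $\tau$, and $s_j$. By (R2) and case 3, $h(s_j)\le\tau$. Also $s_j$ has the larger reduced cost. So $s_j$ enters, and the path stays on the boundary.
\item \emph{The second end of a chord.} The only candidate is the ear variable, or $t_j$ in the case of a cap. Its count is at most $\tau$, by (R1), (R2) and case 3. So it enters.
\end{enumerate}

Each of $w_1,\dots,w_k$ and each current ear variable thus enters exactly once. In addition, $a'$ and $w_0$ enter once in an upward pass, and $a$ and $b$ enter once in a downward pass. This gives (R1) for $\tau+1$.

In either direction, $t_j$ meets its two ears and then enters in case 5. Its final count is $\min(h+2,\tau)+1$, where $h$ was its count at the start. The variable $s_j$ meets one ear, enters in case 4, and then meets its other ear. At each ear it enters exactly when its count is below $\tau$. These descriptions give the stated maps.

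At the last corner only flips can be improving. They enter the variables $s_j$ of the open levels, all of which have count $\tau+1$. The lowest open level has the largest reduced cost, so it is flipped.
\end{proof}

\begin{lem}\label{lem:ready}
Every pass is ready.
\end{lem}

\begin{proof}
Pass $0$ is ready, since all counts are zero. By Lemma \ref{lem:pass} and induction, only (R2) needs to be checked. Fix a level $j$, let $\lambda=2^{j-3}$, and recall the pattern \eqref{eq:pattern}. Nonnegative deficits stay nonnegative, and zero deficits stay zero, as long as the side stays current. So it suffices to show that the deficits are nonnegative when a side becomes current, and zero $\lambda$ passes later.

Side $1$ first becomes current in pass $\lambda$, when both its deficits equal $\lambda$. At any later flip, the side that becomes current was left by the previous flip of level $j$, which took place $2\lambda$ passes earlier. Just before that flip both deficits were zero, and the flip entered $s_j$ once more. The variables of this side have been basic since. Their deficits are therefore $2\lambda-1$ for $s_j$ and $2\lambda$ for $t_j$.

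In all cases the deficit of $s_j$ lies in $[0,2\lambda-1]$ and that of $t_j$ in $[0,2\lambda]$. By Lemma \ref{lem:pass}, each pass lowers these upper bounds by two, or to zero. Both deficits vanish after $\lambda$ passes, which is when the level opens.
\end{proof}

Table \ref{tab:example} illustrates how the variables catch up.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|c|}
\hline
Pass $\tau$ & 0&1&2&3&4&5&6&7&8\\ \hline
Level open & yes&yes&no&no&yes&yes&no&no&yes\\
Current side & 0&0&1&1&1&1&0&0&0\\
$h(s_4)$ & 0&1&0&2&4&5&3&6&8\\
$h(t_4)$ & 0&1&0&3&4&5&2&5&8\\ \hline
\end{tabular}
\caption{Counts of the current variables of level $4$ at the start of each pass ($d\ge6$).}\label{tab:example}
\end{table}

\begin{thm}\label{thm:simple}
Let $d\ge3$, $k\ge4d$ and $0<\eta\le1/(2k)$. Then $Z(\eta)$ is a nondegenerate, irredundant description of a simple $d$-polytope with $k+12d-20$ facets and $2^{d-2}(k+10d-16)$ vertices. From the starting vertex above, Zadeh's rule with ties broken by the largest reduced cost visits at least $2^{d-2}(k+6d-9)$ vertices. It misses a fraction smaller than $4d/(k+10d)$.
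\end{thm}

\begin{proof}
There are $k+4$ walls and $12(d-2)$ other variables. Each vanishes at some vertex, and by Lemma \ref{lem:structure} exactly $d$ vanish at every vertex. So the polytope is simple and every inequality defines a facet.

There are $k+4$ corners and $10(d-2)$ ends of creases, which gives the number of vertices. By Lemmas \ref{lem:pass} and \ref{lem:ready}, the run makes a pass for every $u$. A pass misses only the corner $(0,\eta)$ and some of the $4(d-2)$ tips. The missed fraction is therefore at most $(4d-7)/(k+10d-16)<4d/(k+10d)$.
\end{proof}

For $k=4d$ the polytope has fewer than $16d$ facets, and more than $5/7$ of its vertices are visited. For $k=\lceil4d/\varepsilon\rceil$ with $0<\varepsilon<1$, the missed fraction is less than $\varepsilon$. With $\eta=1/(2k)$, all the data are rationals of $O(d+\log k)$ bits.

\begin{thm}\label{thm:cube}
Let $d\ge3$ and $k=4d$. The program $Z(0)$ consists of positive multiples of the $2d$ inequalities \eqref{eq:km} and of $14d-20$ inequalities implied by them. Start from the basis above, whose basic solution is the origin. Break entering ties by the largest reduced cost, and leaving ties by the perturbation $\eta$. Then Zadeh's rule visits all $2^d$ vertices of the Klee--Minty cube $C_d$, and repeats no basis.
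\end{thm}

\begin{proof}
At $\eta=0$, the walls $a,w_0,w_k,b$ and the inequalities \eqref{eq:levels} with $f=0$ are positive multiples of \eqref{eq:km}. On $C_2$ we then have $a'\ge0$ and $w_r\ge0$ for all $r\in[0,k]$. Hence every $f\in L_j$ is nonpositive on $C_2$, and the remaining $16d-20-2d$ inequalities are redundant.

The parameter $\eta$ occurs only in constant terms. The sequence of bases found in Lemmas \ref{lem:pass} and \ref{lem:ready} does not depend on it, so Lemma \ref{lem:limit} applies. As $\eta\to0$, the bottom tends to $(0,0)$, the corner $z(0,1)$ tends to $(1,1)$, and every $\phi_j$ tends to zero. Each pass visits these two corners, and also $(1,2)$ and $(0,3)$. In the limit, the pass for $u$ therefore visits the four vertices of $C_d$ that lie on side $u_j$ of every level $j$. There is a pass for every $u$.
\end{proof}

\section{Hamiltonian paths for the least-recently entered rule}\label{sec:lre}

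For this rule no catching up is needed, but the variables must enter in the same order each time. We therefore go around the polygon, instead of up and down along one route. The limit polytope is the facet $x_1=1$ of $C_d$. This facet is a Klee--Minty cube of dimension $d-1$, with first coordinate $x_2\in[1,2]$.

\begin{thm}\label{thm:lre}
For $d\ge3$, the facet $x_1=1$ of $C_d$ has a description by $5d-4$ inequalities in $\mathbb R^d$ with the following property. For a suitable starting basis, tie breaking list and perturbation of the constant terms, the least-recently entered rule visits all $2^{d-1}$ of its vertices, and repeats no basis.
\end{thm}

\begin{proof}
Take $k=d+1$ and $0<\eta\le1/(2k)$, and define $w_r$ and $b$ as before. The walls are now $w_0,\dots,w_k$, $b$ and $a=x_1-1+\eta k$. The bottom is $z(0,0)$ and the top is $(1-\eta k,2+\eta k)$, and the side $a=0$ joins them. The other corners are the points $z(i,i+1)$ and $(1,2)$.

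Let $L_j=\{0,-w_{k-j+1/2}/4\}$, and call the two current variables $s_j$ and $t_j$. Each level has one ear, with tip $z(k-j,k-j+1)$. Conditions (A1)--(A3) hold as before. There are $(k+3)+4(d-2)=5d-4$ inequalities, and at $\eta=0$ they describe the facet $x_1=1$.

Form the list
\[
w_0,\ a,\ b,\ w_k,\ w_{k-1},\ \dots,\ w_1,
\]
and insert $s_j$ just before and $t_j$ just after $w_{k-j+1}$. Corresponding variables on the two sides of a level share a place, since they are never nonbasic together. Note that $s_3,\dots,s_d$ occur in this order.

A \emph{round} is an upward pass and the following downward pass, with their flips. Start at the bottom with $u=0$. We claim that every round proceeds as follows.
\begin{enumerate}
\item The wall $w_0$ enters, which leads along $a=0$ to the top.
\item Level $3$ is flipped.
\item The other current variables enter in the order of the list. This leads down the long route, through all the tips.
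\item The lowest open level is flipped, if there is one.
\end{enumerate}
These pivots are improving by Lemma \ref{lem:structure}. It remains to check that the rule selects them.

Consider a pivot in step 1 or 3, and let $v$ be the variable that is due. Every other improving variable is a wall or a current variable of an open level. If such a variable precedes $v$ in the list, it has already entered in this round. Here we use that level $3$ is closed during step 3.

In the first round $v$ has never entered, so the list selects it. In a later round, an open level has the same current side as in the preceding downward pass, because a level is closed right after its flip. So an improving variable that follows $v$ in the list entered at its own place in the preceding round.

On the other hand, $v$ has not entered since its own place in the preceding round. Indeed, it could have done so only in the last flip of that round or in step 2 of the present one. Both of these flips enter a variable that is no longer current. Thus $v$ is the least recently entered improving variable.

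In steps 2 and 4, the improving variables are the $s_j$ of the open levels. Either none of them has ever entered, or all of them last entered in the latest downward pass, in increasing order of $j$. In both cases the lowest open level is selected. This proves the claim.

The run therefore visits the bottom and the top for every $u$. As $\eta\to0$, these corners tend to $(1,1)$ and $(1,2)$, and every $\phi_j$ tends to zero. Lemma \ref{lem:limit} completes the proof.
\end{proof}

\section{Discussion}

Zadeh's rule does not protect the simplex method from the Klee--Minty path itself: a linear number of redundant inequalities brings the whole path back. Likewise, the non-existence theorem of \cite{AADMM} for the least-recently entered rule depends on having exactly one variable for each facet of the cube.

Theorem \ref{thm:cube} uses degeneracy, while Theorem \ref{thm:simple} misses some vertices. Apart from one corner in each pass, the missed vertices are tips of ears. A variable needs these tips in order to catch up, and must bypass them once it has done so. We do not know a family of nondegenerate linear programs with exponentially many vertices on which Zadeh's rule visits every vertex. The corresponding question for AUSOs of cubes also remains open.

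Our proofs use the stated tie breaking rules and, for Zadeh's rule, the stated scaling. They do not cover the other history based rules of \cite{AADMM}. It would be interesting to know which of those can be made Hamiltonian by redundant inequalities.

\begin{thebibliography}{99}
\bibitem{AZ} N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics} 223:57--90, 1999.
\bibitem{AADMM} Y. Aoshima, D. Avis, T. Deering, Y. Matsumoto and S. Moriyama. On the existence of Hamiltonian paths for history based pivot rules on acyclic unique sink orientations of hypercubes. \emph{Discrete Applied Mathematics} 160:2104--2115, 2012. arXiv:1110.3014.
\bibitem{AF} D. Avis and O. Friedmann. An exponential lower bound for Cunningham's rule. \emph{Mathematical Programming} 161:271--305, 2017. arXiv:1305.3944.
\bibitem{Ch} A. Charnes. Optimality and degeneracy in linear programming. \emph{Econometrica} 20:160--170, 1952.
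\bibitem{DNPT} A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky. The central path visits all the vertices of the Klee--Minty cube. \emph{Optimization Methods and Software} 21:851--865, 2006.
\bibitem{DFH} Y. Disser, O. Friedmann and A. V. Hopp. An exponential lower bound for Zadeh's pivot rule. \emph{Mathematical Programming} 199:865--936, 2023. arXiv:1911.01074.
\bibitem{FT} Y. Fathi and C. Tovey. Affirmative action algorithms. \emph{Mathematical Programming} 34:292--301, 1986.
\bibitem{Fr} O. Friedmann. A subexponential lower bound for Zadeh's pivoting rule for solving linear programs and games. In \emph{IPCO 2011}, pages 192--206.
\bibitem{KM} V. Klee and G. J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.
\bibitem{Th} A. Thomas. Exponential lower bounds for history-based simplex pivot rules on abstract cubes. In \emph{ESA 2017}. arXiv:1706.09380.
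\bibitem{Za} N. Zadeh. What is the worst case behavior of the simplex algorithm? Technical report, Stanford University, 1980. Reprinted in \emph{Polyhedral Computation}, CRM Proceedings and Lecture Notes 48, 2009.
\end{thebibliography}

\end{document}
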